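# Sparse Mixtures of Strategic Parameters – Carathéodory's Bound Is Enough for Convergence but Not for Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation system can balance $d$ business metrics better by randomizing over $K$ strategic parameters than by fixing one. By Carathéodory's theorem, $d+1$ parameters suffice to *represent* the best mixture. We ask how many are needed to *learn* it. Every deployed mixture, and the benchmark, may contain at most $s$ parameters.

We assume bounded stationary means, unit Gaussian noise on each metric, a known concave 1-Lipschitz utility that need not be smooth, $K\ge 3d$, and a horizon $T$ that is at least a fixed power of $K$. We determine the worst-case rates for every $s$, up to logarithmic factors.

The error of the final mixture is $\sqrt{Kd/T}$ for all $s\le d$, and drops to $\sqrt{K/T}$ at exactly $s=d+1$. The regret of the deployed mixtures is $\sqrt{KdT}$ for $s\le d$, and $(s/(s-d))^{1/4}\sqrt{KT}$ for $s>d$. Thus any learner that deploys only $d+1$ parameters at a time loses a factor $d^{1/4}$ in worst-case regret, and $2d$ parameters remove this loss.

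## 1 Introduction

The last stage of a recommender combines several predictions using weights, thresholds or quotas. Each of $K$ settings of these *strategic parameters*, which we also call arms, produces an unknown vector $\mu_k\in\mathbb R^d$ of business metrics. Ding et al. [1] observed that it pays to draw the setting at random for each request. A distribution $q$ earns $f(\mu q)$ for a concave utility $f$, and this can exceed the value of every single setting. For their algorithm PASTO they state a convergence rate of $O(1/\sqrt T)$ and a regret of $O(\sqrt T)$.

PASTO keeps all $K$ settings live. The deterministic practice that it replaces keeps one. Since every live setting must be served and monitored, we study the range between the two: how far can the support be reduced before either guarantee deteriorates?

The natural guess is $d+1$, because an optimal mixture of that size always exists. We show that the guess is exactly right for convergence and wrong for regret. Under the assumptions listed in the abstract (Assumption 1 below), the minimax rates up to logarithms are as follows.

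| Support cap | Final error, worst $f$ | Final error, $f(z)=-\lVert z\rVert$ | Regret, worst $f$ |
|---|---|---|---|
| $1\le s\le d$ | $\sqrt{Kd/T}$ | $\sqrt{K(s+\sqrt d)/T}$ | $\sqrt{KdT}$ |
| $s\ge d+1$ | $\sqrt{K/T}$ | $\sqrt{K/T}$ | $\big(\frac{s}{s-d}\big)^{1/4}\sqrt{KT}$ |

Our contributions are these.

- **A jump at one support size.** We construct instances on which a cap of $d$ parameters costs about $d$ times as many samples as a cap of $d+1$. This happens even when the goal is simply to bring the metrics close to a target. For that goal, a cap of $d$ is polynomially harder than both the deterministic and the unrestricted problem.
- **A fourth-root law for regret.** Above Carathéodory's bound the cap costs nothing in optimal value. We prove that it still multiplies the worst-case regret by $\Omega((s/(s-d))^{1/4})$.
- **Matching upper bounds.** These show that the exponents cannot be improved. They are statistical statements, and we do not claim computational efficiency.

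Section 2 reviews earlier work. Section 3 defines the problem and describes the two obstructions. Section 4 gives the algorithm and Section 5 states the theorems. Their proofs are in the appendix.

## 2 Related Work

Agrawal and Devanur [2] introduced bandits with concave rewards. In the Euclidean case their optimistic algorithm has error $\widetilde O(\sqrt{Kd/T})$ for the time-averaged outcome. Related objectives appear in [3, 4]. Like [1], we charge the utility of each deployed mixture separately, so errors in different rounds cannot cancel.

Small supports are standard in constrained bandits. With $m$ constraints, an optimal policy needs only $m+1$ arms [5], and Tang et al. [6] give gap-dependent bounds for identifying such a support. Niss et al. [7] and Qiao and Tewari [8] test whether a target lies in the convex hull of unknown means. We know of no earlier minimax analysis of the cap near Carathéodory's bound.

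We use several established tools. Testing a Gaussian mean against a point or an orthant requires separation $d^{1/4}/\sqrt n$ or about $\sqrt{d/n}$, respectively; see [9]. The latter bound uses moment matching, as do the lower bounds for estimating an $\ell_1$ norm [10, 11]. Our bounds for $s\le d/2$ embed these testing problems in unused coordinates. Near $s=d$ there are too few such coordinates. There we hide the difficulty in the choice of support, using the classical link between degenerate linear programs and number partitioning [12].

The upper bounds use the information ratio of Russo and Van Roy [13], minimax duality as in [14], and vertex rounding in the style of [15, 16]. The convergence bound for $s>d$ is assembled from these tools and is included to locate the jump. We do not rely on the theorems of [1].

## 3 Why a Small Support Is Expensive

### 3.1 Optimization with a Support Cap

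Let $\mu\in\mathbb R^{d\times K}$ have columns $\mu_k$. Let $\Delta_s$ be the set of probability vectors in $\mathbb R^K$ with at most $s$ nonzero entries, and put
$$v_s=\max_{q\in\Delta_s}f(\mu q).$$
Thus $s=1$ and $s=K$ are the deterministic and probabilistic regimes of [1].

In round $t$ the learner deploys $q_t\in\Delta_s$. An arm $k_t\sim q_t$ is drawn, and the learner sees $k_t$ and a noisy observation of $\mu_{k_t}$. After $T$ rounds it returns $\hat q\in\Delta_s$. Define
$$\mathcal E_s(f)=\inf\sup_\mu\mathbb E\big[v_s-f(\mu\hat q)\big],\qquad 
\mathcal R_s(f)=\inf\sup_\mu\mathbb E\sum_{t=1}^T\big[v_s-f(\mu q_t)\big].$$
The infima range over randomized adaptive learners that know $f$ and $T$. We write $\mathcal E_s$ and $\mathcal R_s$ for the suprema over $f$. For $s=K$, this regret is the first regret of [1, Theorem 2] with stationary means.

**Observation 1.** We have $v_{d+1}=v_K$, by Carathéodory's theorem. Also $\mathcal E_s(f)\le\mathcal R_s(f)/T$, since a learner can return $q_t$ for a uniformly random $t$.

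### 3.2 Two Illustrating Examples

The following descriptions are informal. The appendix makes them precise.

**One slot short.** Suppose that metrics $1,\dots,d-1$ must each reach a level $u$. Metric $j$ can be supplied by either of two helper arms. One pushes metric $d$ up and the other pushes it down. Most traffic goes to one of many nearly identical candidate arms.

With $d+1$ slots, one metric can be split between its two helpers, which tunes metric $d$ continuously. With $d$ slots, the learner can only choose signs $\sigma_j$. For a candidate with small mean $w$, metric $d$ is then about $\sum_j\sigma_j(u-w_j)$. Whether this can reach its target depends on $\|w\|_1$. Estimating that norm is nearly as hard as estimating all of $w$, and it must be done for most candidates.

**No room to explore.** Suppose that about $d$ slots are occupied by mandatory helpers and $h$ are free. The helper weights must compensate for the candidates' unknown side effects. Mixing $h$ candidates, each observed $n$ times, leaves an error of about $\sqrt{d/(hn)}$ per round.

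Observing every candidate $n$ times therefore costs $K\sqrt{dn/h}$. Committing afterwards costs $T/\sqrt n$. The best choice of $n$ gives $(d/h)^{1/4}\sqrt{KT}$.

## 4 How to Learn with a Small Support

In this section $s>d$. Put $h=s-d$ and $\gamma=\sqrt{s/h}$. Let $\hat\mu_t$ be the matrix of empirical means before round $t$, with zero columns for unseen arms.

### 4.1 Spare Slots Dilute the Noise

Given $p\in\Delta_K$ and a matrix $\hat\mu$, consider the polytope of probability vectors $q$, supported within the support of $p$, that satisfy
$$\hat\mu q=\hat\mu p,\qquad q_k\le p_k+1/h\quad\text{for all }k. \tag{1}$$
There are $d+1$ equality constraints, so a vertex has at most $d+1$ coordinates strictly between their bounds. At most $h-1$ coordinates are at their upper bounds, because each of these exceeds $1/h$. Hence every vertex lies in $\Delta_s$.

The polytope contains $p$, so there is a random vertex $q$ with $\mathbb Eq=p$. We call it $\mathrm{Round}(p,\hat\mu)$.

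### 4.2 Halving Removes the Excess Support

Suppose that $p$ has $d+1+e$ nonzero entries, with $e\ge1$. Take a vertex $z$ of the symmetric polytope
$$\Big\{z:\ \hat\mu z=0,\ \sum_kz_k=0,\ |z_k|\le p_k\text{ for all }k\Big\}.$$
At least $e$ coordinates in the support of $p$ satisfy $|z_k|=p_k$. After replacing $z$ by $-z$ if necessary, at least half of them satisfy $z_k=-p_k$.

So $\mathrm{Halve}(p,\hat\mu):=p+z$ is a probability vector with at most $d+1+e/2$ nonzero entries. If $p\in\Delta_{d+1}$ already, Halve returns $p$.

### 4.3 Overall Algorithm

The algorithm takes a prior on $\mu$, which Lemma 5 later removes. Let $p^*=p^*(\mu)$ be an optimal mixture, and let $\mathbb E_t$ denote conditioning on the history before round $t$.

> **Algorithm 1.** Input: a finitely supported prior and an integer $1\le N\le T/(J+1)$, where $J=\lceil\log_2K\rceil$.
>
> 1. For $t=1,\dots,N$, set $p_t=\mathbb E_t\,p^*$ and deploy $\mathrm{Round}(p_t,\hat\mu_t)$. Then put $p^{(0)}=\frac1N\sum_{t\le N}p_t$.
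> 2. For $j=1,\dots,J$: for $N$ rounds, set $p_t=p^{(j-1)}$ and deploy $\mathrm{Round}(p_t,\hat\mu_t)$. Then put $p^{(j)}=\mathrm{Halve}(p^{(j-1)},\hat\mu)$, using the current empirical means.
> 3. Deploy $p^{(J)}$ in all remaining rounds, and return it.

The excess support starts below $K\le2^J$, so $p^{(J)}\in\Delta_{d+1}$.

## 5 Theoretical Analysis

Throughout, $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.**

- The utility $f:\mathbb R^d\to\mathbb R$ is concave and 1-Lipschitz.
- The means are fixed over time and satisfy $\|\mu_k\|\le1$. The observation noises are independent $\mathcal N(0,I_d)$ vectors.
- We have $d\ge2$, $K\ge3d$, and $T\ge K^{C_0}$ for a sufficiently large absolute constant $C_0$.

We write $X\approx Y$ to mean
$$\frac{c\,Y}{\ln^2(2d)}\le X\le C\,Y\ln^2T.$$

### 5.1 Convergence Analysis

Let $f_0(z)=-\|z\|$, the utility for bringing the metrics close to a target at the origin.

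**Theorem 1 (Convergence).** *Under Assumption 1, for $1\le s\le d$,*
$$\mathcal E_s\approx\sqrt{\frac{Kd}T},\qquad \mathcal E_s(f_0)\approx\sqrt{\frac{K(s+\sqrt d)}T}.$$
*For $d<s\le K$, both $\mathcal E_s\approx\sqrt{K/T}$ and $\mathcal E_s(f_0)\approx\sqrt{K/T}$.*

For $f_0$, the squared error in units of $K/T$ is about $\sqrt d$ at $s=1$. It rises to $d$ at $s=d$, and falls to $1$ at $s=d+1$.

### 5.2 Regret Analysis

**Theorem 2 (Regret).** *Under Assumption 1, $\mathcal R_s\approx\sqrt{KdT}$ for $1\le s\le d$. For $d<s\le K$,*
$$c\Big(\frac s{s-d}\Big)^{1/4}\sqrt{KT}\ \le\ \mathcal R_s\ \le\ C\Big(\frac s{s-d}\Big)^{1/4}\sqrt{KT}\,\ln^2T.$$

In particular, every learner that deploys at most $d+1$ arms per round has worst-case regret $\Omega(d^{1/4}\sqrt{KT})$. With $2d$ arms, regret $O(\sqrt{KT}\ln^2T)$ is attainable against the same benchmark.

All our hard instances satisfy $\|\mu\|_F\le1$, the kind of bound assumed in [1]. Their utilities are not smooth. The $L$-smooth Moreau envelope of $f$ differs from $f$ by at most $1/(2L)$, so the lower bounds persist with smoothness $L=C\sqrt T$. We make no claim for fixed $L$ as $T\to\infty$.

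## 6 Conclusion

Representing an optimal mixture, finding one, and performing well during the search place different demands on the support. Under Assumption 1 and up to logarithms, $d+1$ live parameters are necessary and sufficient for the best worst-case convergence rate. The best worst-case regret requires on the order of $d$ further slots, which dilute the uncertainty about the arms being explored.

## References

1. W. Ding et al. PASTO: Strategic parameter optimization in recommendation systems – probabilistic is better than deterministic. arXiv:2108.09076, 2021.
2. S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. EC, 2014.
3. Q. Berthet and V. Perchet. Fast rates for bandit optimization with upper-confidence Frank–Wolfe. NeurIPS, 2017.
4. M. Carrasco and A. Cholaquidis. Concave statistical utility maximization bandits via influence-function gradients. arXiv:2604.22140, 2026.
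5. A. Pacchiano, M. Ghavamzadeh, P. Bartlett and H. Jiang. Stochastic bandits with linear constraints. AISTATS, 2021.
6. D. Tang, R. Jain, A. Nayyar and P. Nuzzo. Pure exploration for constrained best mixed arm identification with a fixed budget. arXiv:2405.15090, 2024.
7. L. Niss, Y. Sun and A. Tewari. Achieving representative data via convex hull feasibility sampling algorithms. arXiv:2204.06664, 2022.
8. G. Qiao and A. Tewari. An asymptotically optimal algorithm for the convex hull membership problem. arXiv:2302.02033, 2023.
9. G. Blanchard, A. Carpentier and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. arXiv:1702.03760, 2017.
10. O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999.
11. T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.
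12. R. Chandrasekaran, S. Kabadi and K. Murty. Some NP-complete problems in linear programming. Oper. Res. Lett., 1982.
13. D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
14. S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.
15. J. Beck and T. Fiala. "Integer-making" theorems. Discrete Appl. Math., 1981.
16. C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. Ann. Appl. Probab., 2012.

## Appendix A. Technical Lemmas

### A.1 Lemmas for the Upper Bounds

Put $\ell=\ln T$. Let $n_{t,k}$ be the larger of $1$ and the number of pulls of arm $k$ before round $t$. For a sufficiently large absolute constant $C_1$, define
$$V_t(z)=\sum_k\frac{z_k^2}{n_{t,k}},\qquad B_t(z)=\sum_k\frac{|z_k|}{\sqrt{n_{t,k}}},\qquad W_t(z)=C_1\Big(\sqrt{d\,V_t(z)}+\sqrt\ell\,B_t(z)\Big).$$
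Note that $\sqrt{V_t}\le B_t\le\sqrt{KV_t}$. Summing arm by arm also gives
$$\sum_{t\le U}n_{t,k_t}^{-1/2}\le3\sqrt{KU},\qquad \sum_{t\le T:\,k_t=k}n_{t,k}^{-1}\le2+\ell. \tag{2}$$

**Lemma 3.** *For every $\mu$ and every learner, with probability at least $1-T^{-2}$, we have $\|(\hat\mu_t-\mu)z\|\le W_t(z)$ for all $t\le T+1$ and all $z\in\mathbb R^K$.*

*Proof.* Generate in advance the noise $\xi_{k,i}$ of the $i$-th pull of arm $k$. For a unit vector $\theta$, the variables
$$X_k=\max_{n\le T}n^{-1/2}\Big|\sum_{i\le n}\langle\theta,\xi_{k,i}\rangle\Big|$$
are independent. With $\lambda=\sqrt{2\ln(2KT)}$, a union bound gives $\mathbb P(X_k>\lambda+x)\le e^{-x^2/2}/K$ for $x\ge0$. Integrating this tail gives $\mathbb E\exp((X_k-\lambda)_+^2/4)\le1+1/K$.

Take a $1/2$-net of the sphere with at most $5^d$ points. By Markov's inequality, with probability at least $1-T^{-2}$, every $\theta$ in the net satisfies
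$$\sum_k(X_k-\lambda)_+^2\le4(1+d\ln5+2\ell).$$
By Cauchy–Schwarz, the arms already seen then contribute at most
$$2\lambda B_t(z)+4\sqrt{(1+d\ln5+2\ell)V_t(z)}$$
to the norm. Unseen arms contribute at most $B_t(z)$. Now use $\sqrt{V_t}\le B_t$. ∎

**Lemma 4.** *Averaged over its prior, Algorithm 1 has final error at most $C\ell^{3/2}\sqrt{K/N}$ and regret at most $C\ell^{3/2}\big(\gamma\sqrt{KN}+T\sqrt{K/N}\big)$.*

*Proof.* Every loss or distance to which we apply Lemma 3 is at most $2$. Its failure event therefore contributes $O(T^{-2})$ per application, which we absorb into the constants.

*Step 1: the total width.* Let $T'=(J+1)N$. In stage 1, $p_{t,k}$ is a martingale with values in $[0,1]$. Doob's inequality gives
$$\mathbb E\max_{t\le N}p_{t,k}\le\int_0^1\min(1,p_{1,k}/x)\,dx=p_{1,k}\big(1+\ln(1/p_{1,k})\big).$$
Stage 2 uses only $J$ further vectors. Hence
$$M:=\mathbb E\sum_k\max_{t\le T'}p_{t,k}\le1+\ln K+J\le C\ell.$$

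For $t\le T'$, the arm $k_t$ has conditional law $p_t$, since $\mathbb E_tq_t=p_t$. Therefore
$$\mathbb E_tB_t(q_t)=B_t(p_t)=\mathbb E_t\,n_{t,k_t}^{-1/2},\qquad V_t(p_t)=\mathbb E_t\frac{p_{t,k_t}}{n_{t,k_t}},\qquad \mathbb E_tV_t(q_t)\le\mathbb E_t\frac{p_{t,k_t}+1/h}{n_{t,k_t}}.$$
The last inequality uses (1). By (2), the expected sums of $V_t(p_t)$ and $V_t(q_t)$ are at most $(2+\ell)M$ and $(2+\ell)(M+K/h)$, respectively. Using Cauchy–Schwarz, $d\le K$ and $\gamma^2=1+d/h$, we get for every $U\le T'$
$$\mathbb E\sum_{t\le U}W_t(p_t)\le C\ell\sqrt{KU},\qquad \mathbb E\sum_{t\le U}W_t(q_t)\le C\ell\gamma\sqrt{KU}. \tag{3}$$

*Step 2: stage 1 before rounding.* Put $\bar\mu_t=\mathbb E_t\mu$. Jensen's inequality and the Lipschitz property give
$$\mathbb E_t\big[f(\mu p^*)-f(\mu p_t)\big]\le\big\|\mathbb E_t[\mu p^*]-\bar\mu_tp_t\big\|+\mathbb E_t\|(\mu-\bar\mu_t)p_t\|. \tag{4}$$

The second term is at most $\mathbb E_t\|(\mu-\mu')p_t\|$, where $\mu'$ is an independent posterior draw. Jointly with the history, $\mu'$ has the same law as $\mu$. Applying Lemma 3 to both shows that this term has expectation at most $2\,\mathbb EW_t(p_t)+4T^{-2}$.

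For the first term we follow [13]. Given $\mu$, draw an auxiliary arm $A\sim p^*$ independently of the run. Then $\mathbb P_t(A=k)=p_{t,k}$, and
$$\mathbb E_t[\mu p^*]-\bar\mu_tp_t=\sum_kp_{t,k}\delta_k,\qquad \delta_k=\mathbb E_t[\mu_k\mid A=k]-\mathbb E_t\mu_k.$$

Let $Q_k$ be the predictive law of an observation of arm $k$. Let $Q_k^i$ be the same law given also $A=i$. Under $Q_k$, each unit projection is a variable in $[-1,1]$ plus an independent standard normal. It is therefore sub-Gaussian with variance proxy $2$, and the Donsker–Varadhan inequality gives $\|\delta_k\|^2\le4\,\mathrm{KL}(Q_k^k\Vert Q_k)$.

The information that round $t$ provides about $A$ is thus
$$I_t=\sum_{k,i}p_{t,k}\,p_{t,i}\,\mathrm{KL}(Q_k^i\Vert Q_k)\ge\tfrac14\sum_kp_{t,k}^2\|\delta_k\|^2.$$
So the first term of (4) is at most $2\sqrt{KI_t}$. The chain rule gives $\mathbb E\sum_tI_t\le\ln K$. Together with (3), this yields
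$$\mathbb E\sum_{t\le N}\big[v_K-f(\mu p_t)\big]\le C\ell\sqrt{KN}. \tag{5}$$
By concavity, $p^{(0)}$ has expected error at most $C\ell\sqrt{K/N}$.

*Step 3: halving.* In a phase that uses $p$, arm $k$ receives $X\sim\mathrm{Bin}(N,p_k)$ pulls. For $p_k>0$,
$$\mathbb E\frac1{\max(1,X)}\le\mathbb E\frac2{1+X}\le\frac2{Np_k}.$$
At the end of the phase, therefore, $\mathbb EV_t(p)\le2/N$ and $\mathbb EW_t(p)\le C\sqrt{\ell K/N}$.

The step $z$ satisfies $\hat\mu_tz=0$ and $|z_k|\le p_k$. Lemma 3 then gives $\|\mu z\|\le W_t(z)\le W_t(p)$. There are $J\le C\ell$ steps, so every $p^{(j)}$ has expected error at most $C\ell^{3/2}\sqrt{K/N}$.

*Step 4: rounding.* By (1) and Lemma 3, $\|\mu(q_t-p_t)\|\le W_t(q_t)+W_t(p_t)$. By (3), rounding costs at most $C\ell^{3/2}\gamma\sqrt{KN}$ in total. Add (5), and charge the error from Step 3 in each round after stage 1. ∎

**Lemma 5.** *For $s>d$, we have $\mathcal E_s\le C\ell^2\sqrt{K/T}$ and $\mathcal R_s\le C\ell^2\sqrt{\gamma KT}$.*

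*Proof.* Apply Lemma 4 with $N=\lfloor T/(J+1)\rfloor$ for the error, and with $N=\lfloor T/(\gamma(J+1))\rfloor$ for the regret. This gives the two bounds for every finitely supported prior.

Fix $f$ and one of the two criteria. Let $\Theta$ be a finite $T^{-2}$-net of the admissible matrices in the metric $\max_k\|\mu_k-\mu_k'\|$. The risk vectors of randomized learners form a bounded convex subset of $\mathbb R^\Theta$. By the minimax theorem, the minimax risk on $\Theta$ equals the largest Bayes risk.

Moving $\mu$ to its nearest net point changes each loss by at most $2T^{-2}$. By Pinsker's inequality, it changes the law of the run by at most $T^{-3/2}/2$ in total variation. Losses lie in $[0,2]$, so the error changes by $O(T^{-3/2})$ and the regret by $O(T^{-1/2})$. ∎

### A.2 Lemmas for the Lower Bounds

Let $T_k$ be the total number of pulls of arm $k$. For two priors on the mean of one arm, let $\mathrm{TV}_n$ be the total variation distance between the induced laws of $n$ observations. Fix
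$$H=\frac1{2K},\qquad u=\frac H{8d^2}.$$

**Lemma 6.** *Let $n=\lceil24T/K\rceil$ and suppose that $\mathrm{TV}_n(P_0,P_1)\le1/8$. Designate $K'\ge K/3$ arms as candidates, and fix the means of the others. Draw the mean of a uniformly random candidate $k^*$ from $P_1$, and the other candidate means independently from $P_0$. Then every learner has $\mathbb P(\hat q_{k^*}\le1/2)\ge1/4$.*

*Proof.* Suppose first that all candidates are drawn from $P_0$. Then $k^*$ is independent of the run, so
$$\mathbb P(T_{k^*}>n)\le\frac T{K'n}\le\frac18,\qquad \mathbb P(\hat q_{k^*}>1/2)\le\frac1{K'}\le\frac12.$$
The event $\{T_{k^*}\le n,\ \hat q_{k^*}\le1/2\}$ thus has probability at least $3/8$. It depends on arm $k^*$ only through its first $n$ observations. Changing that arm's prior to $P_1$ lowers the probability by at most $1/8$. ∎

The next lemma is an explicit form of the moment-matching construction used in [9].

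**Lemma 7.** *Let $D=\lceil\log_2(64m)\rceil$ and $a=(12nD^3)^{-1/2}$. There are laws $\nu_+$ on $[0,D^2]$ and $\nu_-$ on $\{-1\}\cup[0,D^2]$ with a common mean $\tau$ and with $\rho:=\nu_-(\{-1\})\ge D^{-1/2}$, such that the following holds. If $P_\pm$ is the law of $a$ times a vector of $m$ independent $\nu_\pm$ variables, then $\mathrm{TV}_n(P_+,P_-)\le1/32$.*

*Proof.* Let $X\sim\mathrm{Bin}(2D,1/2)-D$. A finite difference of order $2D$ annihilates polynomials of lower degree. Hence $\mathbb E[(-1)^XR(X)]=0$ for every polynomial $R$ of degree below $2D$.

Let $\nu_+$ and $\nu_-$ be the laws of $X^2-1$ given that $X$ is odd and even, respectively. Each parity has probability $1/2$, and the moments of order below $D$ agree. Also $\rho=2\binom{2D}D4^{-D}\ge D^{-1/2}$.

In one coordinate, $\sqrt n$ times the sample mean is a sufficient statistic. It is a standard normal plus a shift of magnitude at most $\sqrt n\,aD^2=\sqrt{D/12}$. Expand both densities, relative to the standard normal, in Hermite polynomials. Cauchy–Schwarz bounds their total variation distance by
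$$\Big(\sum_{i\ge D}\frac{(D/12)^i}{i!}\Big)^{1/2}\le\Big(\sum_{i\ge D}4^{-i}\Big)^{1/2}\le2^{1-D}.$$
Sum this over the $m$ coordinates. ∎

**Lemma 8.** *Let $s\le d$, $0\le g\le u/4$ and $\kappa=(s-1)\bmod2$. Take $2(s-1)$ helper arms with means $H(e_j\pm e_s)$ for $j<s$. Let every other arm be a candidate, with a mean $w_k$ satisfying $w_{k,s}=0$ and $\|w_k\|_1\le u/4$. Put*
$$z^\circ=u\sum_{j<s}e_j+(\kappa u+g)e_s.$$

*(i) Suppose that $q\in\Delta_s$ and that $z=\mu q$ has $|z_j-u|\le u/4$ for all $j<s$. Then $q$ uses exactly one candidate $k$, with $q_k\ge3/4$, and*
$$\sum_{j\le s}|z_j-z^\circ_j|\ge g-\|w_k\|_1.$$

*(ii) If $g=0$, then for each candidate $k$ some $q\in\Delta_s$ has $\mu q=z^\circ+q_kw_k$.*

*(iii) If $w_k$ is supported on the first $m=\lfloor(s-1)/2\rfloor$ coordinates and $\|w_k\|_1\ge g$, then some $q\in\Delta_s$ has $\|\mu q-z^\circ\|\le2\|w_k\|_\infty$.*

*Proof.* (i) For $j<s$, the helpers contribute between $u/2$ and $3u/2$ to coordinate $j$. So each such $j$ uses a helper, and the total helper weight is at most $3ud/(2H)\le1/(4d)$. A candidate is therefore also used.

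This accounts for all $s$ slots. There is exactly one candidate $k$, and exactly one helper for each $j<s$, with sign $\sigma_j$, say. Then
$$z_s-z_s^\circ=\Big(u\sum_{j<s}\sigma_j-\kappa u-g\Big)+\sum_{j<s}\sigma_j(z_j-u)-q_k\sum_{j<s}\sigma_jw_{k,j}.$$
The first term lies in $2u\mathbb Z-g$, so its magnitude is at least $g$. The triangle inequality gives the claim.

(ii) Choose signs that sum to $\kappa$. Give each chosen helper weight $u/H$, and give the rest to $k$.

(iii) Flipping the signs $\sigma_1,\dots,\sigma_m$ one at a time moves $\sum_{j\le m}\sigma_jw_{k,j}$ from $-\|w_k\|_1$ to $\|w_k\|_1$, in steps of at most $2\|w_k\|_\infty$. Some choice therefore puts this sum within $\|w_k\|_\infty$ of $-g$.

Set $\sigma_{m+j}=-\sigma_j$ for $j\le m$, and set $\sigma_{s-1}=1$ if $\kappa=1$. The signs now sum to $\kappa$. Give helper $(j,\sigma_j)$ weight $(u-w_{k,j})/H$, and give the rest to $k$.

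The error in coordinate $s$ is at most $\|w_k\|_\infty$. The error in the other coordinates is $-(1-q_k)w_k$, whose norm is at most $\|w_k\|/(4d)\le\|w_k\|_\infty$. ∎

## Appendix B. Proof of Theorem 2

**Upper bounds.** For $s>d$, use Lemma 5. For $s\le d$, deploy a maximizer of $f(\hat\mu_tq)+W_t(q)$ over $\Delta_s$. On the event of Lemma 3, the loss in round $t$ is at most
$$2W_t(q_t)\le C\sqrt{d+\ell}\,B_t(q_t).$$
By (2), the expected regret is at most $C\sqrt{(d+\ell)KT}$.

**Lower bounds.** For $s\le d$, combine Observation 1 with the lower bounds of Appendix C, which do not use this appendix.

Now let $s>d$. Put $m=d-1$ and $F=s-m$. If $F>m$, then $s/(s-d)\le3$, and Observation 1 with Case 1 of Appendix C suffices. So assume $F\le m$, and set
$$\Gamma=\sqrt{m/F}\ge1,\qquad n=\Big\lfloor\frac T{\Gamma K}\Big\rfloor,\qquad \delta=\frac1{4\sqrt n}.$$
Since $s/(s-d)\le8\Gamma^2$, it is enough to prove $\mathcal R_s\ge c\sqrt{\Gamma KT}$.

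*The instances.* Write the metrics as $(y,x)\in\mathbb R^m\times\mathbb R$, and take
$$f(y,x)=x-\|y-u\mathbf 1\|.$$
Dividing $f$ by $\sqrt2$ makes it 1-Lipschitz and changes only constants.

There are $m$ helpers with means $(He_j,0)$, and $K'=K-m$ candidates with means $(w_k,x_k)$. The $w_k$ are independent $\mathcal N(0,I_m/n)$ vectors. Let $k^*$ be an independent, uniformly random candidate. Under the prior $\mathbb P_0$, all $x_k$ are zero. Under $\mathbb P_1$, we instead have $x_{k^*}=\delta$.

Let $\mathcal G=\{\max_k\|w_k\|_\infty\le u/2\}$. Since $T\ge K^{C_0}$,
$$\mathbb P(\mathcal G^c)\le2Kd\,e^{-nu^2/8}\le\frac1{32T},\qquad \Gamma\delta\le u/2.$$
On $\mathcal G$, every column has norm at most $1/K$, so the instance is admissible. The realized regret $\mathrm{Reg}$ is nonnegative. It therefore suffices to bound $\mathbb E[\mathrm{Reg}\cdot1_{\mathcal G}]$ from below under one of the two priors.

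On $\mathcal G$, each candidate $k$ can be mixed with the helpers to give $y=u\mathbf 1$, while keeping weight $\alpha\ge3/4$. To see this, give helper $j$ weight $(u-\alpha w_{k,j})/H>0$. The total weight is at most $1$ at $\alpha=3/4$ and at least $1$ at $\alpha=1$, so it equals $1$ somewhere in between. Consequently, on $\mathcal G$, we have $v_s=0$ under $\mathbb P_0$ and $v_s\ge3\delta/4$ under $\mathbb P_1$.

*The cost of exploration.* Call a candidate *fresh* if it has been pulled fewer than $n$ times. Let $\phi_t$ be the weight that $q_t$ puts on fresh candidates. Let $\Lambda=\sum_k\min(T_k,n)$, summed over candidates. Then $\mathbb E_0\sum_t\phi_t=\mathbb E_0\Lambda$.

Work under $\mathbb P_0$, and condition on the history and on $q_t$. The $w_k$ remain independent Gaussians, and a candidate pulled $i$ times has covariance $I_m/(n+i)$. Let $y_t$ be the $y$-part of $\mu q_t$. There are two possibilities.

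- Suppose that $q_t$ omits a helper. On $\mathcal G$, the corresponding coordinate of $y_t$ is at most $u/2$. The loss is then at least $u/2\ge\Gamma\delta\phi_t$.
- Suppose that $q_t$ uses every helper. Then it uses at most $F$ candidates. So $y_t$ is Gaussian with covariance $\sigma^2I_m$, where $\sigma^2\ge\phi_t^2/(2nF)$ by Cauchy–Schwarz. A ball of given radius has the largest Gaussian measure when centered at the mean, and $\mathbb P(\chi_m^2\ge m/4)\ge1/2$. Hence, with conditional probability at least $1/2$,
$$\|y_t-u\mathbf 1\|\ge\sigma\sqrt m/2\ge\Gamma\delta\phi_t.$$

In both cases, the conditional expectation of the loss times $1_{\mathcal G}$ is at least $\Gamma\delta\big(\phi_t/2-\mathbb P_0(\mathcal G^c\mid\text{history},q_t)\big)$. Summing over $t$ gives
$$\mathbb E_0[\mathrm{Reg}\cdot1_{\mathcal G}]\ge\Gamma\delta\Big(\frac{\mathbb E_0\Lambda}2-\frac1{32}\Big).$$
If $\mathbb E_0\Lambda\ge K'n/8$, this is at least $\Gamma\delta K'n/32\ge c\sqrt{\Gamma KT}$, as required.

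*The cost of not exploring.* Otherwise,
$$\mathbb P_0(T_{k^*}\ge n)\le\frac{\mathbb E_0\Lambda}{K'n}<\frac18.$$
This event depends on arm $k^*$ only through its first $n$ observations. Given $k^*$ and all the $w_k$, shifting $x_{k^*}$ by $\delta$ changes the law of those observations by at most $\delta\sqrt n/2=1/8$ in total variation. Therefore $\mathbb P_1(T_{k^*}\ge n)\le1/4$, and $\mathbb E_1T_{k^*}\le n+T/4\le T/2$.

Under $\mathbb P_1$, the learner earns at most $\delta q_{t,k^*}$ in round $t$. Also $\mathbb E_1\sum_tq_{t,k^*}=\mathbb E_1T_{k^*}$. Thus
$$\mathbb E_1[\mathrm{Reg}\cdot1_{\mathcal G}]\ge\delta T\Big(\frac34\cdot\frac{31}{32}-\frac12\Big)\ge\frac{\delta T}5\ge c\sqrt{\Gamma KT}.\qquad∎$$

## Appendix C. Proof of Theorem 1

**Upper bounds.** Lemma 5 covers $s>d$. For $s\le d$ and general $f$, combine Observation 1 with the upper bound in Appendix B.

It remains to treat $f_0$. Form two independent estimates $\mu+E$ and $\mu+E'$, each from $n=\lfloor T/(2K)\rfloor$ pulls of every arm. Return a minimizer $\hat q$ of $\langle(\mu+E)q,(\mu+E')q\rangle$ over $\Delta_s$.

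Let $\Pi_S$ be the projection onto the span of $\{\mu_i:i\in S\}$, and put
$$\eta_1=\max_{|S|=s,\ k}\|\Pi_S(E_k+E_k')\|,\qquad \eta_2=\max_{k,l}|\langle E_k,E'_l\rangle|.$$
The Gaussian maximal inequality, applied conditionally on $E$ in the case of $\eta_2$, gives
$$\mathbb E\eta_1\le C\sqrt{\frac{s\ln K}n},\qquad \mathbb E\eta_2\le\frac{C\sqrt{(d+\ln K)\ln K}}n.$$

For each $q\in\Delta_s$, the empirical criterion differs from $\|\mu q\|^2$ by at most $\eta_1\|\mu q\|+\eta_2$. Let $\hat r=\|\mu\hat q\|$ and $r=\min_{q\in\Delta_s}\|\mu q\|$. Then $\hat r^2-r^2\le\eta_1(\hat r+r)+2\eta_2$, which implies $\hat r-r\le\eta_1+\sqrt{2\eta_2}$. Hence
$$\mathcal E_s(f_0)\le C\sqrt{K(s+\sqrt d)\ln K/T}.$$

**Lower bounds.** Now let $n=\lceil24T/K\rceil$. By Lemma 6, it suffices to give priors $P_0,P_1$ with $\mathrm{TV}_n\le1/8$ and to bound the loss from below on the event $\hat q_{k^*}\le1/2$.

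*Case 1: $\mathcal E_s(f_0)\ge c/\sqrt n$ for every $s$.* All arms are candidates. Let $P_1$ be the point mass at $0$, and $P_0$ the point mass at $e_1/(4\sqrt n)$. Pinsker's inequality gives $\mathrm{TV}_n\le1/8$. On the event above, the loss is at least $1/(8\sqrt n)$.

The remaining cases use the arms of Lemma 8, which leave at least $K/3$ candidates. In each case, $T\ge K^{C_0}$ ensures that $\|w_k\|_1\le u/4$ and $g\le u/4$. Subtracting $z^\circ$ from every column moves the target to the origin and leaves all column norms at most $1/K$. So a lower bound for $-\|z-z^\circ\|$ is a lower bound for $f_0$.

On the event $\hat q_{k^*}\le1/2$, Lemma 8(i) leaves two possibilities. Either some coordinate $j<s$ misses its target by more than $u/4$, or the only candidate used was drawn from $P_0$ and has weight at least $3/4$. The distance $u/4$ is at least as large as each distance claimed below, so we need only consider the second possibility.

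*Case 2: $\mathcal E_s(f_0)\ge c\sqrt{s/n}\,/\ln^2(2d)$ for $s\le d$.* By Case 1, we may assume that $s$ exceeds a large absolute constant. Apply Lemma 7 on the first $m=\lfloor(s-1)/2\rfloor$ coordinates. The mean of $\|w\|_1$ is $am\tau$ under $P_+$ and $am(\tau+2\rho)$ under $P_-$. Set $g=am(\tau+3\rho/2)$, and let
$$P_0=P_+\big(\cdot\mid\|w\|_1\le g-am\rho\big),\qquad P_1=P_-\big(\cdot\mid\|w\|_1\ge g\big).$$
By Chebyshev's inequality, each conditioning removes probability at most $4D^5/m\le1/32$. Hence $\mathrm{TV}_n(P_0,P_1)\le3/32$.

By Lemma 8(iii), the best mixture in $\Delta_s$ is within $2aD^2$ of the target. By Lemma 8(i) and Cauchy–Schwarz, the learner's mixture is at distance at least $am\rho/\sqrt s$. For large $s$, we have $m\rho/\sqrt s\ge4D^2$. The loss is therefore at least
$$\frac{am\rho}{2\sqrt s}\ge\frac c{D^2}\sqrt{\frac sn}.$$

*Case 3: $\mathcal E_s(f_0)\ge c\,d^{1/4}/\sqrt n$ for $s\le d/2$.* Take $g=0$ and $m=d-s$. Let $P_1$ be the point mass at $0$. Under $P_0$, let the last $m$ coordinates be independent and uniform on $\{\pm a\}$, where $a^2=1/(4n\sqrt m)$, and let the others be zero.

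The $\chi^2$ divergence for $n$ observations is $\cosh^m(na^2)-1\le e^{1/32}-1$, so $\mathrm{TV}_n\le1/8$. Lemma 8(ii) gives $v_s=0$. The loss is at least $\frac34a\sqrt m=\frac38m^{1/4}/\sqrt n$.

*Case 4: $\mathcal E_s\ge c\sqrt{d/n}\,/\ln^2(2d)$ for $s\le d/2$.* By Case 1, we may assume that $d$ is large. Take $g=0$, $m=d-s$, and the concave 1-Lipschitz utility
$$f(z)=-\operatorname{dist}\big(z,\ z^\circ+\{0\}^s\times[0,\infty)^m\big).$$
Apply Lemma 7 on the last $m$ coordinates. Let $P_1=P_+$. Let $P_0$ be $P_-$ conditioned on having at least $m\rho/2$ negative entries.

By Chebyshev's inequality, the conditioning removes probability at most $4/(m\rho)\le1/32$, so $\mathrm{TV}_n\le1/16$. Lemma 8(ii) gives $v_s=0$. The loss is at least
$$\tfrac34a\sqrt{m\rho/2}\ge\frac c{D^2}\sqrt{\frac dn}.$$

For $s\le d/2$, Cases 2 and 3 give the bound for $f_0$, and Case 4 gives the bound for $\mathcal E_s$. For $d/2<s\le d$, Case 2 gives both. For $s>d$, Case 1 gives both. ∎
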